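# A Direct Convergence Proof for the Modified Extended Kalman Filter for Innovations Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ljung's convergence theorem for the modified extended Kalman filter is given a short proof that uses no associated differential equation. The data are assumed to be stably filtered independent noise with bounded moments, and the model is twice continuously differentiable in its parameters. Observed only at the times $1,4,9,\dots$, the filter is a descent method with summable errors. The estimates therefore approach the stationary points of the prediction error criterion on almost every realization for which the usual boundedness condition holds and the projection acts finitely often. A restart rule secures both properties if the criterion is smaller at the restart points than on the boundary. Resampling the noise between two squares shows that such realizations avoid any given strict saddle at which the gradient noise is nondegenerate. Examples show that the unqualified claim that isolated limits are local minima is false.

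## I. INTRODUCTION

Unknown parameters of a linear system can be estimated recursively by appending them to the state and applying the extended Kalman filter (EKF). Ljung [1] showed that this method may diverge, and that it is repaired by linearizing the innovations representation. His main result, [1, Theorem 8.1], says that the modified filter converges to a stationary point of the prediction error criterion, and that an isolated limit must be a local minimum.

The proof in [1] rests on three general theorems of [2], which relate a recursive algorithm to a differential equation. The accounts in [3], [4] follow this approach. A second route to convergence passes through the Poisson equation of a controlled Markov chain [5], [6]. Unstable points are usually excluded by martingale estimates combined with invariant manifolds [7]–[9]. The pathwise method of [10] instead needs an initial point with a density.

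The purpose of this paper is to prove the theorem directly. Between the times $k^2$ and $(k+1)^2$ the gain is of order $k^{-2}$, while the accumulated noise is of order $k^{1/2}$. The product $k^{-3/2}$ is summable, and this gives convergence. It is also much larger than the approximation errors that remain when two runs share their later noise, and this excludes saddle points. No differential equation, Poisson equation, martingale convergence theorem, or invariant manifold is needed. Beyond elementary measure theory we use only Burkholder's inequality and, for an addendum on analytic models, Łojasiewicz's inequality.

Several ingredients have a history. Freezing the parameter over an interval is central to [2]. The closest uses of time windows are the local analysis of Massé and Ollivier [11] and the descent argument of [12]. Sampling at squares comes from Rajchman's proof of the strong law of large numbers. The stability of slowly varying systems [13] and descent with errors [14] are standard, and are reproved here. Two coupled runs near a saddle appear in [15], and the cone estimate is the classical one of Hadamard and Perron. The argument for analytic models follows [6], [16].

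The statement in [1] leaves the projection unspecified and sets aside estimates that are caught at the boundary. Section III makes these provisos explicit. The assertion about local minima is false as printed. We prove it in second-order form under a noise condition, and Section VI shows that both corrections are needed.

## II. THE SYSTEM

Let $z(t)=(u(t),y(t))$ be the input-output data. We assume that, with probability 1,

$$z(t)=\bar z(t)+O(\rho_0^t),\qquad \bar z(t)=\sum_{i\ge0}Z_iw(t-i),\qquad Z_i=O(\rho_0^i),\tag{2.1}$$

where $\rho_0<1$ and the $Z_i$ are nonrandom. The vectors $w(t)$, $t\in\mathbb Z$, are independent, with zero mean, a common covariance matrix, and $\sup_tE|w(t)|^p<\infty$ for every $p$. The value $z(t)$ is determined by $w(s)$, $s\le t$, and by initial conditions independent of $w$.

This covers the stable systems of [1, Section II], in open loop or under stabilizing linear feedback. The system need not belong to the model set.

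Below, $\kappa$ denotes constants, and $\rho<1$ exceeds all the exponential decay rates that occur. We write $a(t)=\tilde O(b(t))$ if $|a(t)|\le\kappa_\eta t^\eta b(t)$ for every $\eta>0$. In pathwise estimates the constants may depend on the realization, but not on $t$, on $\theta$, or on the starting time $n$ of Lemma 4.2.

## III. THE ALGORITHM FOR AN INNOVATIONS MODEL

### A. The Model

The model is

$$x(t+1)=A(\theta)x(t)+B(\theta)u(t)+K(\theta)\epsilon(t),\qquad y(t)=C(\theta)x(t)+\epsilon(t).\tag{3.1}$$

The matrices are $C^2$ functions on an open set. (Only differentiability is stated in [1], but the proof there uses Lipschitz derivatives and linearizes the gradient of the criterion.) By rescaling $y$ we take the assumed innovations covariance $\Lambda$ to be $I$.

Put $F=A-KC$ and $N=[B\ \ K]$, and let $\mathcal D_s$ be the open set on which $F(\theta)$ is exponentially stable. For $\theta\in\mathcal D_s$, define the stationary predictor and the criterion by

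$$\bar x(t+1;\theta)=F\bar x(t;\theta)+N\bar z(t),\qquad \bar\epsilon=\bar y-C\bar x,\qquad V(\theta)=\tfrac12E|\bar\epsilon(t;\theta)|^2.\tag{3.2}$$

### B. The Algorithm

With $\delta>0$ and all model matrices evaluated at the estimate $\theta(t)$, the algorithm [1, (8.5)–(8.10)] is

$$\begin{aligned}
\epsilon(t)&=y(t)-Cx(t),& L(t)&=P_2(t)^TC^T+P_3(t)D_t^T,\\
x(t+1)&=Ax(t)+Bu(t)+K\epsilon(t),& P_2(t+1)&=AP_2(t)+M_tP_3(t)-KL(t)^T,\\
\theta(t+1)&=\theta(t)+L(t)\epsilon(t),& P_3(t+1)&=P_3(t)-L(t)L(t)^T-\delta P_3(t)^2.
\end{aligned}\tag{3.3}$$

Here $M_t=\partial_\theta(Ax+Bu+K\epsilon)$ and $D_t=\partial_\theta(Cx)$, with $x,u,\epsilon$ held fixed.

While $P=P_3$ is invertible, put

$$W=P_2P^{-1},\qquad \psi=(CW+D_t)^T,\qquad X=\psi\psi^T+\delta I.$$

Then $L=P\psi$, and (3.3) becomes

$$\begin{aligned}
\theta(t+1)&=\theta+P\psi\epsilon,& P(t+1)&=(I-PX)P,\\
x(t+1)&=Fx+Nz,& W(t+1)&=[FW+\partial_\theta(Fx+Nz)](I-PX)^{-1},
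\end{aligned}\tag{3.4}$$

since $M_t-KD_t=\partial_\theta(Fx+Nz)$. Collect $x$ and the columns of $W$ in a vector $\varphi$. The second line of (3.4) then reads

$$\varphi(t+1)=(I+\Omega_t)\big[\mathcal A(\theta(t))\varphi(t)+\mathcal B(\theta(t))z(t)\big].\tag{3.5}$$

The matrices $\mathcal A,\mathcal B$ are $C^1$, and $\mathcal A$ is block triangular with diagonal blocks $F$. Moreover, $|\Omega_t|\le2|PX|$ whenever $|PX|\le\frac12$.

### C. The Projection Facility

A *projection facility* is any rule, measurable in the past data, that may overwrite the computed values and that keeps $\theta(t)$ in a compact set $\mathcal D\subset\mathcal D_s$. Consider the bounds

$$|\varphi(t)|\le c\,t^{1/3},\qquad 0<tP(t)\le cI.\tag{3.6}$$

We call a realization *regular* if

(i) for some $c$, (3.6) holds at infinitely many times, and

(ii) the facility acts only finitely often.

Condition (i) is a weak form of the boundedness condition of [2], applied to the variables of [1, Appendix I]. The facility is introduced in [1, Section VI] in order to enforce that condition. Condition (ii) expresses the proviso, made in the remark after [1, Theorem 6.1] and extended there to Theorem 8.1, that the estimates are not caught at the boundary.

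For one concrete rule we shall verify regularity. Fix a compact set $\mathcal D_0\subset\mathcal D$ and $c\ge\max(1,1/\delta)$. The *restart facility* acts whenever the values computed for time $t$ violate $\theta\in\mathcal D$ or (3.6). It then sets $\theta(t)\in\mathcal D_0$, $x(t)=0$, $P_2(t)=0$, and $P(t)=I/t$.

## IV. THE METHOD OF ANALYSIS—SAMPLING AT THE SQUARES

Differentiation of (3.2) shows that $\bar\varphi=(\bar x,\partial_\theta\bar x)$ obeys (3.5) with $\theta$ constant, $\Omega_t=0$, and input $\bar z$. The corresponding value of $\psi$ is $\bar\psi=-(\partial_\theta\bar\epsilon)^T$. Put

$$g(t;\theta)=-\bar\psi\bar\epsilon,\qquad H(t;\theta)=\bar\psi\bar\psi^T+\delta I.$$

Then $Eg=\nabla V$ and $EH=G+\delta I$, where $G(\theta)=E\bar\psi\bar\psi^T$.

Both $g$ and $H$ have the form

$$q(t;a)=a_0+\sum_{i,j\ge0}a_{ij}[w(t-i),w(t-j)],\qquad \|a\|=|a_0|+\sup_{i,j}\rho^{-i-j}|a_{ij}|<\infty,\tag{4.1}$$

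with bilinear maps $a_{ij}$. The powers $F(\theta)^i$ and their first two derivatives decay exponentially, uniformly near $\mathcal D$. Hence $a=a(\theta)$ is $C^1$ in this norm.

Define

$$\mathcal T_k=\{t:k^2\le t<(k+1)^2\},\qquad m(t)=1+\sum_{i\ge0}\rho^i|w(t-i)|,$$

$$\sigma_k=\sup_{\|a\|\le1}\Big|\sum_{t\in\mathcal T_k}\big(q(t;a)-Eq(t;a)\big)\Big|.$$

Note that $|q(t;a)|\le\|a\|m(t)^2$. Likewise, $\bar\varphi(t;\cdot)$ and its Lipschitz constant on $\mathcal D$ are $O(m(t))$.

**Lemma 4.1:** For every $p\ge2$, $\sigma_k=O(k^{1/2})$ in $L^p$. With probability 1,

$$m(t)=\tilde O(1),\qquad \sigma_k=\tilde O(k^{1/2}),\qquad \sum_{t\in\mathcal T_k}m(t)^2=O(k).\tag{4.2}$$

**Lemma 4.2:** Fix $c\ge1/\delta$ and a realization satisfying (2.1) and (4.2). Let (3.6) hold at a sufficiently large time $n$, and let $n'\le\infty$ be the first later time at which the facility acts. Then, for $n\le t\le n'$ (taking at $n'$ the values before overwriting),

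$$0<tP(t)\le cI,\qquad \varphi(t)=O(\rho^{t-n}|\varphi(n)|)+\tilde O(1).\tag{4.3}$$

For $n+\sqrt n\le t<n'$,

$$\begin{aligned}
\theta(t+1)&=\theta(t)-P(t)g(t;\theta(t))+\tilde O(t^{-2}),\\
P(t+1)^{-1}&=P(t)^{-1}+H(t;\theta(t))+\tilde O(t^{-1}).
\end{aligned}\tag{4.4}$$

The proofs are given in Appendices I and II.

Write $\theta_k=\theta(k^2)$ and $P_k=P(k^2)$, and let $n+\sqrt n\le k^2<(k+1)^2<n'$. By (3.4) and (4.3), for $t\in\mathcal T_k$,

$$\theta(t)=\theta_k+\tilde O(k^{-1}),\qquad P(t)=P_k+\tilde O(k^{-3}).$$

Summing (4.4) over the block therefore gives

$$\theta_{k+1}=\theta_k-P_k\sum_{t\in\mathcal T_k}g(t;\theta_k)+\tilde O(k^{-2}).$$

The sum differs from $(2k+1)\nabla V(\theta_k)$ by $O(\sigma_k)$. Treating $H$ in the same way, we obtain

$$\theta_{k+1}=\theta_k-\Gamma_k\nabla V(\theta_k)+\tilde O(k^{-3/2}),\qquad 0<\Gamma_k:=(2k+1)P_k\le\frac{3c}{k}I,\tag{4.5}$$

$$P_{k+1}^{-1}=P_k^{-1}+(2k+1)\big[G(\theta_k)+\delta I+o(1)\big].\tag{4.6}$$

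In particular $\theta_{k+1}-\theta_k=O(1/k)$, and Taylor's formula yields

$$V(\theta_{k+1})\le V(\theta_k)-\nabla V(\theta_k)^T\Gamma_k\nabla V(\theta_k)+\kappa k^{-5/4}.\tag{4.7}$$

## V. CONVERGENCE ANALYSIS

We say that the noise is *nondegenerate* at a stationary point $\theta^*$ if, for each $v\ne0$, there is $\alpha>0$ with

$$E\Big(\sum_{t=n}^{n+l-1}v^Tg(t;\theta^*)\Big)^2\ge\alpha l\qquad\text{for all large }n,l.\tag{5.1}$$

For identically distributed $w(t)$, this says that the asymptotic covariance matrix of the gradient is nonsingular.

**Theorem 5.1:** Consider data (2.1), a $C^2$ model (3.1), and the algorithm (3.3) with a projection facility.

1) On almost every regular realization, $V(\theta(t))$ converges and $\theta(t)$ tends to the set of stationary points of $V$. It converges to a single point if one of its limit points is an isolated stationary point, or if the model matrices are real analytic.

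2) If the facility acts only when the computed estimate leaves $\mathcal D$, then almost every realization satisfying (i) is regular or has a limit point of $\theta(t)$ on $\partial\mathcal D$. For the restart facility this alternative holds with probability 1. If, for that facility, $\max_{\mathcal D_0}V<\min_{\partial\mathcal D}V$, then almost every realization is regular.

3) Let $\theta^*$ be a stationary point with nondegenerate noise. If the regular realizations with $\theta(t)\to\theta^*$ have positive probability, then $V''(\theta^*)\ge0$. Thus $\theta^*$ is a strict local minimum if its Hessian is nonsingular.

*Remark:* Parts 1) and 2) contain the convergence assertion of [1, Theorem 8.1], whose proof gives convergence to the stationary set. The assertion about local minima is derived in [1] from [2, Theorem 2]. That theorem has a noise hypothesis and tests only the linearization, which here means the sign of $V''$. Part 3) is the corrected form of this assertion.

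### A. Convergence to Stationary Points

*Proof of 1):* Enlarge $c$ if necessary so that $c\ge1/\delta$. Apply Lemma 4.2 at a time $n$ after the last action of the facility, so that $n'=\infty$. By (4.6), $P_k^{-1}=O(k^2)$, and hence $\Gamma_k\ge(\alpha/k)I$ for some $\alpha>0$. Since $V\ge0$, (4.7) shows that $V(\theta_k)$ has a limit $V_\infty$ and that

$$\sum_k\frac{|\nabla V(\theta_k)|^2}{k}<\infty.$$

Fix $\eta>0$ and suppose that $|\nabla V(\theta_k)|\ge2\eta$. The steps are $O(1/k)$, so $|\nabla V(\theta_j)|\ge\eta$ for $k\le j\le(1+\eta')k$, with $\eta'>0$ independent of $k$. These terms contribute at least $\eta^2\log(1+\eta')$ to the series, which can happen for only finitely many $k$. Thus $\nabla V(\theta_k)\to0$. The motion within a block tends to zero, so the first statement follows.

The limit set of a bounded sequence with vanishing steps is connected. If it contains an isolated stationary point, it consists of that point.

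For an analytic model $V$ is analytic, since its defining series converges uniformly on a complex neighborhood of $\mathcal D$. Łojasiewicz's inequality [17] provides $\beta\in[\frac12,1)$ such that $|V-V_\infty|^\beta\le\kappa|\nabla V|$ near the compact limit set. Put

$$U_k=V(\theta_k)-V_\infty+\kappa_1k^{-1/4},\qquad b_k=|\nabla V(\theta_k)|+k^{-1/8}.$$

For $\kappa_1$ large, (4.7) gives $U_k-U_{k+1}\ge\alpha b_k^2/(2k)$, so $U_k\downarrow0$. Also $U_k^\beta\le\kappa b_k$ for large $k$. By concavity,

$$U_k^{1-\beta}-U_{k+1}^{1-\beta}\ge(1-\beta)U_k^{-\beta}(U_k-U_{k+1})\ge\frac{b_k}{\kappa k}.$$

Since $|\theta_{k+1}-\theta_k|=O(b_k/k)$, these steps are summable. ∎

### B. The Boundary

*Proof of 2):* Suppose that the facility acts infinitely often, and take arbitrarily late times $n$ at which (3.6) holds. By (4.3), the step computed at time $n'-1$ is $O(n^{-1/3})$. If this step leaves $\mathcal D$, then $\theta(n'-1)$ is within $o(1)$ of $\partial\mathcal D$. This proves the first statement.

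For the restart facility (i) always holds. Let $n$ be a late restart. Then $\varphi(n)=0$, so (4.3) shows that (3.6) persists up to and including $n'$. The next restart can therefore be caused only by leaving $\mathcal D$, and the alternative follows as before.

Furthermore, as $n\to\infty$,

$$\sup_{n\le t<n'}V(\theta(t))\le V(\theta(n))+o(1).\tag{5.2}$$

Indeed, (4.7) covers the complete blocks between $n+\sqrt n$ and $t$. There remain $O(\sqrt n)$ initial steps of size $\tilde O(1/n)$ and $O(\sqrt t)$ final steps of size $\tilde O(1/t)$. If $\max_{\mathcal D_0}V<\min_{\partial\mathcal D}V$, then (5.2) keeps $\theta(t)$ away from $\partial\mathcal D$, so a sufficiently late restart is the last one. ∎

### C. Possible Convergence Points

The idea is that redrawing the noise in $\mathcal T_k$ displaces the estimate by an amount of order $k^{-3/2}$. A saddle amplifies this displacement, whereas a fixed event is almost unaffected by a remote block.

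*Proof of 3):* Put $R(t)=(tP(t))^{-1}$ and $\xi=(\theta,R)$. On the event in question, (4.6) gives $\xi(t)\to\xi^*=(\theta^*,R^*)$, where $R^*=G(\theta^*)+\delta I$. Then (4.4) reads

$$\xi(t+1)=\xi(t)+t^{-1}h(t;\xi(t))+\tilde O(t^{-2}),\qquad h=(-R^{-1}g,\ H-R).\tag{5.3}$$

Near $\xi^*$, $h$ has the form (4.1) with coefficients that are $C^1$ in $\xi$. Its mean $f(\xi)$ satisfies

$$f(\xi^*)=0,\qquad J:=f'(\xi^*)=\begin{pmatrix}-(R^*)^{-1}V''(\theta^*)&0\\G'(\theta^*)&-I\end{pmatrix}.$$

The upper left block is similar to a symmetric matrix, so the eigenvalues of $J$ are real.

Suppose that $V''(\theta^*)$ has a negative eigenvalue. Then $V''(\theta^*)v=-\lambda R^*v$ for some $v\ne0$, where $\lambda$ is the smallest positive eigenvalue of $J$. Let $\Pi$ be the spectral projection of $J$ for its positive eigenvalues, and put

$$Y_k=k^{-1/2}\sum_{t\in\mathcal T_k}h(t;\xi^*).$$

These variables have mean zero and are bounded in $L^4$ by Lemma 4.1. The functional $\ell(\theta,R)=v^TR^*\theta$ satisfies $\ell J=\lambda\ell$, hence $\ell\Pi=\ell$, and $\ell h(t;\xi^*)=-v^Tg(t;\theta^*)$. We shall therefore contradict (5.1) by proving

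$$E|\Pi Y_k|^2\to0.\tag{5.4}$$

*Step 1: Two runs.* By Egorov's theorem, there is an event $\mathcal E$ of positive probability on which $\xi(t)\to\xi^*$ uniformly, and on which (4.2) and (5.3) hold from a fixed time on with nonrandom constants.

For large $k$, replace $w(t)$, $t\in\mathcal T_k$, by independent copies, and run the algorithm again. Mark all quantities of the second run by a superscript $\circ$. In Steps 1–3 we work on $\mathcal E\cap\mathcal E^\circ$, where all estimates are uniform.

Put $\Delta(t)=\xi(t)-\xi^\circ(t)$ and $\Delta_j=\Delta(j^2)$. The two runs share the value $\xi_k=\xi(k^2)$. Summing (5.3) as in Section IV, and applying the definition of $\sigma_k$ to $h(t;\xi_k)-h(t;\xi^*)$, gives

$$\xi_{k+1}=\xi_k+k^{-2}\big[(2k+1)f(\xi_k)+k^{1/2}Y_k+O(\sigma_k|\xi_k-\xi^*|)\big]+\tilde O(k^{-2}).$$

Subtract the same formula for the second run. By Lemma 4.1,

$$k^{3/2}\Delta_{k+1}-(Y_k-Y_k^\circ)\to0\quad\text{in }L^2\text{ on }\mathcal E\cap\mathcal E^\circ.\tag{5.5}$$

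*Step 2: Propagation.* For $t\ge(k+1)^2$, the functions $h$ and $h^\circ$ differ by $\tilde O(\rho^{t-(k+1)^2})$. Hence

$$\Delta(t+1)=\big(I+t^{-1}J(t)\big)\Delta(t)+\tilde O\big(t^{-2}+t^{-1}\rho^{t-(k+1)^2}\big),$$

where

$$J(t)=\int_0^1\partial_\xi h\big(t;\xi^\circ(t)+s\Delta(t)\big)\,ds=\partial_\xi h(t;\xi^*)+o(m(t)^2).$$

By (4.2), $J(t)=\tilde O(1)$, and its average over $\mathcal T_j$ tends to $J$. Multiplying the factors over a block, we get for $j>k$

$$\Delta_{j+1}=\big[I+\tau_j(J+o(1))\big]\Delta_j+d_j,\qquad \tau_j=\frac2j,\qquad \sum_{j>k}|d_j|=\tilde O(k^{-2}).\tag{5.6}$$

*Step 3: The cone.* Choose a scaled Jordan basis in which $J$ is diagonal up to a matrix of norm at most $\lambda/4$, and use the Euclidean norm in that basis. For small $\tau>0$, the map $I+\tau J$ multiplies lengths by at least $1+3\lambda\tau/4$ on the range of $\Pi$, and by at most $1+\lambda\tau/4$ on its kernel.

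Fix $\eta\in(0,1)$ and put $S_j=|\Pi\Delta_j|-\eta|(I-\Pi)\Delta_j|$. Take $k$ so large that the $o(1)$ in (5.6) has norm at most $\eta\lambda/8$. Then

$$S_{j+1}\ge(1+\lambda\tau_j/2)S_j-2|d_j|,\qquad j>k.$$

If $S_{k+1}>2\sum_{j>k}|d_j|$, induction would keep $S_j$ above a positive constant, although $\Delta_j\to0$. Thus

$$|\Pi\Delta_{k+1}|\le\eta|\Delta_{k+1}|+\tilde O(k^{-2}).$$

Multiply by $k^{3/2}$ and use (5.5). Since $\eta$ is arbitrary,

$$E\big[\,|\Pi(Y_k-Y_k^\circ)|^2;\ \mathcal E\cap\mathcal E^\circ\big]\to0.\tag{5.7}$$

*Step 4: Removing the event.* Let $Q_k$ be $\Pi Y_k$ with all $w(s)$, $s<k^2$, set to zero. This changes $h(t;\xi^*)$ by $O(\rho^{t-k^2})$ in $L^4$, so $Q_k-\Pi Y_k\to0$ in $L^4$. The variables $Q_k,Q_k^\circ$ are independent and identically distributed, and they are independent of the past before $k^2$.

Given $\eta>0$, choose an event $\mathcal F$, determined before some fixed time, with $\Pr(\mathcal E\triangle\mathcal F)<\eta$. For large $k$ we have $\mathcal F^\circ=\mathcal F$, so $\Pr(\mathcal F\setminus(\mathcal E\cap\mathcal E^\circ))<2\eta$. Independence, (5.7), and the Cauchy–Schwarz inequality give

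$$\Pr(\mathcal F)\,E|Q_k-Q_k^\circ|^2=E\big[|Q_k-Q_k^\circ|^2;\mathcal F\big]\le o(1)+\kappa\sqrt\eta.$$

Since $\Pr(\mathcal E)>0$ and $\eta$ is arbitrary, $E|Q_k-Q_k^\circ|^2\to0$. But

$$E|Q_k-Q_k^\circ|^2=2E|Q_k-EQ_k|^2=2E|\Pi Y_k|^2+o(1),$$

which proves (5.4). ∎

## VI. SIMPLE EXAMPLES

These examples explain the qualifications in Theorem 5.1. They are not used in its proof.

*Example 6.1 (an inflection point as limit):* Let $y,u_1,u_2$ be independent standard Gaussian white noises. Take

$$A=K=0,\qquad C=1,\qquad B=\big(\theta,\ \sqrt{1-\theta^2+\theta^3}\big).$$

Then $V=1+\theta^3/2$. The set $\mathcal D=[\frac18,\frac12]$ contains no stationary point, so the boundary alternative cannot be omitted.

Now use the restart facility with $\mathcal D=[-\frac12,\frac12]$ and $\mathcal D_0=\{\frac14\}$. After a late restart, (5.2) keeps the estimate away from $\frac12$. The map $\theta\mapsto\theta-\frac32\Gamma_k\theta^2$ is increasing on $\mathcal D$ for large $k$. Hence, by (4.5), $\theta_k\ge k^{-1/4}$ implies

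$$\theta_{k+1}\ge k^{-1/4}-\tilde O(k^{-3/2})\ge(k+1)^{-1/4}.$$

So the estimate also stays away from $-\frac12$, and restarts cease. By part 1), $\theta(t)\to0$ with probability 1.

This isolated stationary point is not a local minimum. Yet (5.1) holds, since $g(t;0)=-u_1(t-1)[y(t)-u_2(t-1)]$ is white with variance 2.

*Example 6.2 (a saddle without noise):* Consider a scalar time series with $r_1=Ey(t)y(t-1)\ne0$, and take $A=0$, $K=\theta_1$, $C=\theta_2$. Then

$$V=V(0)-r_1\theta_1\theta_2+O(\theta_1^2\theta_2^2),$$

so the origin is an isolated saddle. Start from $\theta=0$, $x=0$, $P_2=0$, $P_3=I/(2\delta)$. Then (3.3) gives $L\equiv0$ and $\theta\equiv0$. No projection is needed, and (3.6) holds.

*Example 6.3 (telescoping noise):* Condition (5.1) cannot be replaced by nonsingularity of the covariance of a single $g(t;\theta^*)$.

Let $u(t)$ be independent symmetric signs, $y\equiv0\in\mathbb R^3$, $\delta=1$, and $K=0$. Let $x(t)$ store the last three inputs, and put

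$$C(\theta)x(t)=\big(u(t-1)-\theta u(t-2)-b(\theta)u(t-3),\ \ r(\theta)u(t-1)\big).$$

Here $b$ is scalar and $r$ is a plane curve. For small $\theta\ge0$, with $\mu=(1-4\theta)/(1+4\theta)$, they are defined by $b(0)=|r(0)|=1$ and

$$b'=\mu-1,\qquad r\cdot r'=1-4\theta-\mu(\theta+b),\qquad |r'|^2=3-16\theta-\mu^2.$$

Extend them so that $b,|r|,|r'|$ are even. Up to $O(\theta^2)$ the three right sides are $-8\theta$, $3\theta$, and $2$. Solving for $r$ in polar coordinates therefore gives a $C^2$ model near $0$.

We have $V=\frac12(1+\theta^2+b^2+|r|^2)$, so $V'(0)=0$ and $V''(0)=-4$. With $s(t)=u(t-1)u(t-2)$, the gradient $g(t;0)=s(t-1)-s(t)$ has variance 2.

Suppose that $W=0$, $\theta(t)=s(t-1)/(4t+4)$, and $P(t)=1/(4t)$. Then

$$\psi\epsilon=\frac{t}{t+2}s(t)-\frac{t}{t+1}s(t-1),\qquad X=\frac{4t}{t+1},$$

and (3.4) reproduces the same formulas at time $t+1$. Thus, if the algorithm is set at a fixed large time $n$ to $W=0$, $\theta=1/(4n+4)$, $P=1/(4n)$, it converges to this local maximum with probability at least $\frac12$, without further projections.

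## VII. CONCLUSIONS

Once the boundedness condition holds and the projection is idle, the modified EKF sampled at the squares is the perturbed descent method (4.5). Convergence follows from one Taylor expansion. The same blocks, with one of them redrawn, exclude strict saddles with nondegenerate noise.

The proof also applies to the recursive prediction error algorithm [1, (8.14)], which is the simpler case $\Omega_t=0$, $P(t+1)^{-1}=P(t)^{-1}+X(t)$. The variants in [1, Sections VI and VII], which compute the gain from a Riccati equation, are not treated here.

## APPENDIX I
## PROOF OF LEMMA 4.1

Burkholder's inequality [18], together with Minkowski's inequality, gives for martingale differences $\zeta_t$ and $p\ge2$

$$\|\zeta_1+\dots+\zeta_l\|_p\le\kappa_p\,l^{1/2}\max_t\|\zeta_t\|_p.$$

For fixed $i,j$, the entries of $w(t-i)w(t-j)^T-Ew(t-i)w(t-j)^T$ are martingale differences with respect to $\sigma\{w(s):s\le t-\min(i,j)\}$. Their sums over $\mathcal T_k$ are thus $O(k^{1/2})$ in $L^p$, uniformly in $i,j$. Adding these bounds with weights $\rho^{i+j}$ gives $\|\sigma_k\|_p=O(k^{1/2})$.

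A sequence bounded in every $L^p$ is $\tilde O(1)$ with probability 1, by Markov's inequality and the Borel–Cantelli lemma. This applies to $m(t)$ and to $k^{-1/2}\sigma_k$.

Finally, $m(t)^2\le\kappa\big(1+\sum_i\rho^i|w(t-i)|^2\big)$. The right side has the form (4.1) with $\sqrt\rho$ in place of $\rho$. By the argument just given, its sum over $\mathcal T_k$ is $O(k)+\tilde O(k^{1/2})$. ∎

## APPENDIX II
## PROOF OF LEMMA 4.2

*Stability.* For each $\theta\in\mathcal D$, some power of $\mathcal A$ has norm less than $\frac14$ near $\theta$. By compactness, a common multiple $l$ of finitely many such exponents gives $|\mathcal A(\theta)^l|\le\frac14$ on $\mathcal D$.

By uniform continuity there is $\gamma\in(0,\frac12]$ with the following property. As long as $\theta(s)\in\mathcal D$ and

$$|\theta(s+1)-\theta(s)|\le\gamma,\qquad |P(s)X(s)|\le\gamma,\tag{A.1}$$

any $l$ consecutive factors $(I+\Omega_s)\mathcal A(\theta(s))$ have a product of norm at most $\frac12$. Products of $i$ consecutive factors are then bounded by $\kappa\rho^i$.

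*Induction.* Let $n\le t\le n'$, and suppose that (A.1) holds for $n\le s<t$. For these $s$, the matrix $S=P^{1/2}XP^{1/2}$ is similar to $PX$, so $0<S\le\frac12I$. Since $(I-S)^{-1}\ge I+S$,

$$P(s+1)=P^{1/2}(I-S)P^{1/2}>0,\qquad P(s+1)^{-1}\ge P(s)^{-1}+\delta I.$$

As $\delta\ge1/c$, this gives the first bound in (4.3) at time $t$. The second follows by solving (3.5), since $z(s)=\tilde O(1)$.

If $t<n'$, it follows that $\psi(t)$ and $\epsilon(t)$ are $O(t^{1/3})$. Both quantities in (A.1) are then $O(t^{-1/3})$ at $s=t$, with constants independent of $n$ and $t$. For large $n$ they are at most $\gamma$. This closes the induction and proves (4.3).

*Comparison with the frozen filter.* By (4.3), both quantities in (A.1) are in fact $\tilde O(s^{-1}+\rho^{s-n})$. Put $e(t)=\varphi(t)-\bar\varphi(t;\theta(t))$. For $t+1<n'$, (3.5) gives

$$\begin{aligned}
e(t+1)={}&(I+\Omega_t)\mathcal A(\theta(t))e(t)+\Omega_t\bar\varphi(t+1;\theta(t))\\
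&+\big[\bar\varphi(t+1;\theta(t))-\bar\varphi(t+1;\theta(t+1))\big]+O(\rho^t).
\end{aligned}$$

The last three terms are $\tilde O(t^{-1}+\rho^{t-n})$, and $e(n)=O(n^{1/3})$. Stability now yields $e(t)=\tilde O(t^{-1}+t\rho^{t-n})$.

If $t\ge n+\sqrt n$, then $t\le2(t-n)^2$, so $e(t)=\tilde O(t^{-1})$. Hence $\psi(t)$ and $\epsilon(t)$ are $\tilde O(1)$, and they differ from $\bar\psi(t;\theta(t))$ and $\bar\epsilon(t;\theta(t))$ by $\tilde O(t^{-1})$. Inserting this in

$$\theta(t+1)=\theta+P\psi\epsilon,\qquad P(t+1)^{-1}=P^{-1}+X(I-PX)^{-1}$$

proves (4.4). ∎
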